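# Tight Bounds on the Expert Completions Needed to Learn One-Time Deferral with Monotone Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-time deferral (Rayan and Tewari, 2025), a rejector picks the position at which an expert takes over a sequence of length $L$. Training it uses an expert completion from every candidate position of every example. We determine how far this requirement can be reduced when the expert is paid per token and a later handoff never improves the output, as with an exact solver. Let $\Lambda=\min\{L,1/\epsilon\}$. Suppose each example in turn receives $m_1,\dots,m_\rho$ completions in $\rho$ rounds, at least two in total. Then coming within $\epsilon$ of the best of $N\ge\Lambda$ rejectors takes, in the worst case,

$$\Theta\left(\frac{\log N}{\epsilon^2}\left(1+\frac{\log^2\Lambda}{\prod_i(m_i+1)}\right)\right)$$

examples. Matching full supervision up to a constant therefore takes order $\log^2\Lambda$ parallel completions per example, or $2\log_2\log\Lambda\pm O(1)$ sequential ones. A fixed grid of candidates needs order $\Lambda$. If the budget only has to hold on average, one completion per example suffices with two rounds, but not with one. The lower bounds hold whatever loss the learner optimizes. The upper bounds use empirical risk minimization over a finite class.

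## 1 Introduction

Learning to Defer (L2D) saves expert effort by calling the expert only where a model needs help (Madras et al., 2018; Mozannar and Sontag, 2020). Rayan and Tewari (2025) extended it to sequences. In their *one-time* setting, the model writes a prefix, the expert writes the rest, and a learned rejector chooses the handoff position.

The savings at deployment are paid for during training. The loss of a handoff is known only after the expert has completed that prefix, so one example can require $L$ expert runs. In their summarization experiment, preparing these completions took hours and fitting the rejector took minutes. They handle large $L$ by keeping a set $\mathcal J$ of candidate positions, a uniform grid in their experiments. Their generalization bound grows with $|\mathcal J|$, and they choose its size empirically.

We ask how few completions per example any method could use. Treating positions as unrelated experts gives a bandit problem, whose cost is polynomial in the number of positions. But handoff positions are related. In their Traveling Salesman Problem (TSP) task, a longer prefix constrains the solver more, so the best completed tour can only get longer. We study losses with this *monotone* structure and their linear price for expert tokens.

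Write $\Lambda=\min\{L,1/\epsilon\}$, where $\epsilon$ is the target excess risk relative to a class of $N\ge\Lambda$ rejectors. For learners that process examples one at a time, our contributions are as follows.

- We show that a learner whose queries on an example have at most $B$ possible outcomes needs $\Omega(1+\log^2\Lambda/B)$ times as many examples as a fully supervised one, in the worst case. The learner may adapt to the features and to all earlier examples, and it may output any rejector.
- We match this bound for every schedule of at least two completions per example. The queries we use do not depend on the features, the class or other examples.
- We show that a budget of one completion per example has three different costs. The overhead is $\Theta(\Lambda)$ under a hard cap (the lower bound needs $N\ge\Lambda^6$). It is $\Theta(\log^2\Lambda)$ if the budget holds on average and queries are made in one round, and $\Theta(1)$ if it holds on average with two rounds.

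The closest earlier work is by Dai et al. (2026), who showed that two choices per customer bring dynamic pricing to the level of full feedback. Our results identify the gap that remains and the budget that closes it. The lower bound also transfers to pricing (Proposition 3.5). Our constants are universal but large, so the results describe growth rates and say little about short sequences.

## 2 Background

### 2.1 One-time Deferral

A fixed predictor maps $x\in\mathcal X$ to a sequence $\widehat y$ of length $L$. A rejector is a map $r:\mathcal X\to\{1,\dots,L+1\}$. If $r(x)=j$, the expert completes $\widehat y_{<j}$, and the finished sequence has loss $\ell_j\in[0,1]$. The value $j=L+1$ means no deferral. We use the linear price of Rayan and Tewari, normalized so that a whole deferral costs one:

$$t_j=\frac{j-1}{L},\qquad \alpha_j=1-t_j,\qquad \mathcal R(r)=\mathbb E_{(x,\ell)\sim\mathcal P}\big[\ell_{r(x)}+\alpha_{r(x)}\big].$$

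Thus $\ell_j+\alpha_j$ is their $l(y,\widehat y_{<j})+\tilde c_j(x,\widehat y_{<j},y)$.

**Definition 2.1 (Monotone losses).** The distribution $\mathcal P$ is *monotone* if $\ell_1\le\dots\le\ell_{L+1}$ almost surely.

This holds whenever the expert returns an optimal completion, because the sets of feasible completions are nested. It also holds when a prefix can be repaired exactly until the first fatal mistake. It need not hold for an imperfect language-model expert. All distributions below are monotone.

### 2.2 Training Budgets

The learner knows a class $\mathcal F$ of rejectors and processes $n$ independent examples in order, without returning to earlier ones. On each example it sees $x$ and may *query* positions. A query at $j$ is one expert completion and reveals $\ell_j$. Its choices may depend on everything seen so far and on fresh random bits. It finally outputs a rejector $\widehat r$, which need not belong to $\mathcal F$. The label and the predictor's output may be revealed for free: they are constant in our lower bounds and unused by our algorithms.

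We consider two kinds of budget.

- A *schedule* $(m_1,\dots,m_\rho)$ allows $\rho$ rounds per example, with at most $m_i$ simultaneous queries in round $i$. Later rounds may depend on earlier answers.
- An *average budget* of $m$ in $\rho$ rounds allows rounds of any size. The expected number of queries over the fresh bits must be at most $m$, for every past and every current example.

**Definition 2.2 (Sample complexity).** For a given budget, $n^*$ is the least $n$ such that every class $\mathcal F$ with $|\mathcal F|\le N$, on any feature space, has a learner satisfying

$$\mathbb E\,\mathcal R(\widehat r)-\min_{r\in\mathcal F}\mathcal R(r)\le\epsilon\quad\text{for every monotone }\mathcal P.$$

Throughout, $L\ge2$, $0<\epsilon\le1/48$ and $N\ge\Lambda=\min\{L,1/\epsilon\}$. Logarithms are natural unless marked, and $c>0$ denotes a universal constant.

A fixed candidate set has a limit that more data cannot remove.

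**Proposition 2.3 (Fixed grids).** *Suppose all queries lie in a fixed set $\mathcal J$ of size $m<L-1$. There is a class of two constant rejectors for which every learner, with any number of examples, has expected excess risk at least $1/(6(m+1))$ on some monotone distribution. Hence accuracy $\epsilon$ requires $|\mathcal J|\ge\Lambda/6-1$.*

The proof is in Appendix A.1. To do better, the queried positions must change between examples.

## 3 Lower bounds for budgeted training

Our hard instances have $\ell_j=\mathbf 1\{T<t_j\}$ for a hidden variable $T\in[0,1)$. For a concrete model, let the label and the prediction be constant, with the prediction ending in a wrong answer. The expert has a private state $T$ on each example and repairs the answer exactly when $t_j\le T$.

If $T$ has density $1+h$, the expected cost of position $j$ is

$$1-G(t_j),\qquad\text{where }G(t)=-\int_0^t h(u)\,du. \tag{1}$$

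We call $G$ the *gain*. When $T$ is uniform, all positions tie.

Given the past, the current feature and the fresh bits, the learner's queries define a finite partition $\Pi$ of $[0,1)$. It learns which cell contains $T$. A learner has *width* $B$ if the expected number of cells, over the fresh bits, is always at most $B$. Since $m$ simultaneous queries have at most $m+1$ joint answers, a schedule has width $\prod_i(m_i+1)$. A one-round average budget of $m$ has width $m+1$. Our width bounds also allow arbitrary measurable partitions, with null cells ignored.

### 3.1 From one example to many

Write $\operatorname{avg}_a$ for the average over $a\in[Q]=\{1,\dots,Q\}$, and $|A|$ for the Lebesgue measure of $A\subseteq[0,1)$.

**Definition 3.1 (Hard family).** Let $h_1,\dots,h_Q:[0,1)\to[-\frac12,\frac12]$ have integral zero and gains $G_1,\dots,G_Q$. They form a *$(\gamma,\bar\chi)$-hard family* for a set of learners if the following hold.

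- (F1) There are positions $j_a$ with $\operatorname{avg}_a G_a(t_{j_a})\ge\gamma$.
- (F2) For every $t$, $\max_a|G_a(t)|\le3\gamma$ and $\operatorname{avg}_a|G_a(t)|\le\gamma/4$.
- (F3) Every random partition $\Pi$ that these learners can use on an example satisfies $\operatorname{avg}_a\chi(a)\le\bar\chi$, where

$$\chi(a)=\mathbb E_\Pi\sum_{A\in\Pi}\frac{1}{|A|}\Big(\int_Ah_a\Big)^2 .$$

So knowing $a$ is worth $\gamma$, guessing is worth little, and one example reveals little about a typical $a$.

**Lemma 3.2.** *Suppose a $(\gamma,\bar\chi)$-hard family has $Q\ge256$ members, $N\ge Q^6$ and $\bar\chi\le1/(768Q)$. Then there is a class of at most $N$ rejectors on which each of these learners, given $n\le\log N/(384\bar\chi)$ examples, has expected excess risk at least $\gamma/4$ for some monotone distribution.*

The obstacle is that (F3) controls only an average. A learner that suspects one rejector can aim its queries at that rejector's positions and learn much faster. We use a random-code argument to show that it can aim at fewer than $Q^2$ rejectors over the whole run. A stopped change of measure then shows that the best rejector is unlikely to be among them. The proof is in Appendix A.2.

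### 3.2 A logarithmic spike

The usual hard instance hides a narrow bump in the gain. Two nearby queries detect such a bump well, because the difference of their answers has small variance. We instead spread the gain evenly over order $\log\Lambda$ scales, using the conjugate Dirichlet kernel. Set

$$W=\lfloor\Lambda^{1/6}/3\rfloor,\qquad Q=2W+1,\qquad \tau_a=a/Q,\qquad \gamma=8\epsilon .$$

When $W\ge e^8$, define

$$\delta=\frac{4\gamma}{\log W},\qquad h_a(t)=2\delta\sum_{\omega=1}^W\sin\big(2\pi\omega(t-\tau_a)\big). \tag{2}$$

**Lemma 3.3.** *If $W\ge e^8$, the functions (2) form a $(\gamma,B\delta^2)$-hard family for learners of width $B$.*

The spike has height of order $\delta\log W$. Yet Bessel's inequality limits the average information in any one cell to $\delta^2$. This ratio produces the squared logarithm (see Appendix A.3).

**Theorem 3.4 (Lower bounds).** *For monotone losses:*

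1. *Every budget, including full supervision, has $n^*\ge c\,\epsilon^{-2}\log N$.*
2. *A budget of width $B\ge1$ has $n^*\ge c\,(1+\log^2\Lambda/B)\,\epsilon^{-2}\log N$.*
3. *If $N\ge\Lambda^6$, the schedule $(1)$ has $n^*\ge c\,\Lambda\,\epsilon^{-2}\log N$.*

The proof is in Appendix A.4.

### 3.3 Rejectors without features

Theorem 3.4 uses a worst-case class. The squared logarithm is already present when we learn a single handoff position for all inputs.

**Proposition 3.5.** *Suppose $\Lambda$ exceeds a universal constant.*

1. *With no features and $\mathcal F$ the class of all constant rejectors, a learner of width $B$ needs at least $c\log^2\Lambda/(B\epsilon^2)$ examples to have expected excess risk $\epsilon$ on every monotone distribution.*
2. *Suppose a seller may ask one adaptively chosen question, with at most $B$ answers, about each of $n$ i.i.d. buyer values in $[0,1]$. Finding a price whose expected revenue is within $\epsilon$ of optimal, for every value distribution, requires $n\ge c\log^2(1/\epsilon)/(B\epsilon^2)$.*

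*In both problems, $O(\epsilon^{-2})$ fully observed examples suffice.*

Part 2 covers interval queries ($B=2$) and two simultaneous price queries ($B=3$). The proof is in Appendix A.5.

## 4 Training with random candidate sets

We now match the lower bounds. Let $K=2^H$ be the smallest power of two exceeding $\min\{L,2/\epsilon\}$. Then $K\le2L$, $K\le4/\epsilon$ and $K\le4\Lambda$. For an *index* $i\in\{0,\dots,K-1\}$, set

$$w=\lfloor L/K\rfloor+1,\qquad j(i)=\min\{1+iw,L+1\},\qquad g(i)=\ell_{j(i)} .$$

The rejector may use this whole grid, although we query few of its points on each example.

Let $i^{(k)}$ be $i$ rounded down to a multiple of $K/2^k$. The increments

$$D_k(i)=g(i^{(k)})-g(i^{(k-1)}),\qquad k=1,\dots,H,$$

are nonnegative and sum to $g(i)-g(0)$.

### 4.1 Loss Estimators

**Definition 4.1.** A *$V$-estimator*, for $V\ge1$, queries one example and returns numbers $\widehat g(i)\ge0$ for all indices. There must be constants $v_0,\dots,v_H\ge0$ such that, for every nondecreasing $g$ with values in $[0,1]$ and every $i$,

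$$\mathbb E\,\widehat g(i)=g(i)-o(g),\qquad \mathbb E\,\widehat g(i)^2\le v_0+\sum_{k=1}^Hv_kD_k(i),\qquad \sum_{k=0}^H2^{-k}v_k\le V .$$

The offset $o(g)$ does not depend on $i$.

The simplest useful estimator picks a random scale and a random dyadic block at that scale. It queries the block's left endpoint and midpoint, and reweights the difference. Earlier rounds can first locate the region where the loss changes.

**Lemma 4.2.** *There are $V$-estimators with the following values of $V$:*

1. *$1+20H^2/\prod_i(m_i+1)$, for any schedule with $\sum_im_i\ge2$;*
2. *$K$, for the schedule $(1)$;*
3. *$2+H^2$, for an average budget of one in one round;*
4. *$85$, for an average budget of one in two rounds.*

The constructions are in Appendix B.1.

### 4.2 Generalization Bounds

These estimators can have variance of order $KV$ for a rejector that often hands off just after the loss jumps. Such a rejector would gain by handing off slightly earlier, at a small extra price. We therefore close the class under earlier handoffs:

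$$\pi_r(x)=\Big\lfloor\frac{r(x)-1}{w}\Big\rfloor,\qquad \mathcal G=\big\{(\pi_r-u)_+:\ r\in\mathcal F,\ u=0,1,2,\dots\big\}.$$

This class has at most $NK$ members. Within it, large variance implies large excess risk. We run the estimator independently on each example and output $\widehat r(x)=j(\widehat\pi(x))$, where

$$\widehat\pi\in\operatorname*{arg\,min}_{\pi\in\mathcal G}\ \frac1n\sum_{s=1}^n\Big(\widehat g^{\,s}(\pi(x^s))+\alpha_{j(\pi(x^s))}\Big). \tag{3}$$

**Theorem 4.3 (Upper bound).** *With a $V$-estimator and $n\ge448\,V\epsilon^{-2}\log|\mathcal G|$ examples, the rejector (3) has expected excess risk at most $\epsilon$ relative to $\mathcal F$ on every monotone distribution.*

The proof is in Appendix B.2. Combining it with Theorem 3.4 gives our main result (see Appendix B.3).

**Corollary 4.4 (Tight sample complexity).** *For monotone losses, $L\ge2$, $\epsilon\le1/48$ and $N\ge\Lambda$, the overhead $n^*\epsilon^2/\log N$ is as follows, up to universal constants.*

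| Budget per example | Overhead |
|---|---|
| All positions | $1$ |
| Schedule $(m_1,\dots,m_\rho)$ with $\sum_im_i\ge2$ | $1+\log^2\Lambda\big/\prod_i(m_i+1)$ |
| At most one query, if $N\ge\Lambda^6$ | $\Lambda$ |
| One round, $m$ queries on average ($m\ge1$ an integer) | $1+\log^2\Lambda/m$ |
| Two rounds, one query on average | $1$ |

Under a hard cap and a fixed number $\rho$ of rounds, constant overhead therefore takes order $\log^{2/\rho}\Lambda$ completions per example. With unlimited rounds, the largest product for $m$ queries is $2^m$, so the threshold is $m=2\log_2\log\Lambda\pm O(1)$.

## 5 Related Works

*Pricing with limited feedback* has the same structure as our hard instances, since a binary monotone loss is a threshold. Kleinberg and Leighton (2003) studied one posted price per buyer. Paes Leme et al. (2023) showed that $\tilde\Theta(\epsilon^{-3})$ such queries are needed and sufficient for general distributions. Our one-query row is the analogue with features. Dai et al. (2026) compare threshold queries, interval queries and full samples, and the qualitative benefit of a second query is due to them. They give instance-wise guarantees, which we do not. We know of no earlier result giving the $\log^2\Lambda$ separation, its dependence on the schedule, or matching bounds for classes of feature-dependent rules.

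*Budgeted deferral* (DeSalvo et al., 2025) reduces training queries for unstructured experts. Its generalization bound is linear in the number of experts, so applying it to handoff positions costs a polynomial in $|\mathcal J|$. Luo et al. (2024) locate the first wrong step of a reasoning chain by binary search, which probes about $\log_2L$ positions per example. Corollary 4.4 shows that learning a handoff rule needs exponentially fewer probes than locating each error.

*Bandits with expert advice* (Auer et al., 2002) supply our one-query estimator. Chase et al. (2025) proved a tight regret lower bound using advice that adapts to the learner, building on Ito (2024), who restricted the learner. Our examples must be i.i.d. and the learner sees the features before querying, so Lemma 3.2 uses a different argument. Its counting step is the standard union bound for list decoding a random code.

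*Multiscale estimation* supplies the other tools. Dyadic decompositions appear in private counting (Dwork et al., 2010), with sampled levels in range queries (Cormode et al., 2019), and in chaining with partial feedback (Cesa-Bianchi et al., 2017). Our two-round estimator follows the randomized multilevel method of Rhee and Glynn (2015). The lower-tail bound for nonnegative variables is as in Maurer (2003). Averaging a $\chi^2$ divergence over perturbations follows work on information constraints (Han et al., 2018; Acharya et al., 2020). The logarithmic spike is classical in Fourier analysis and is closely related to the logarithmic norm of triangular truncation (Kwapień and Pełczyński, 1970).

## 6 Discussion

For monotone losses, the positions a rejector may choose and the positions queried on an example can differ greatly in number. Order $\Lambda$ of the former are needed, while order $\log^2\Lambda$ of the latter are necessary and sufficient for constant overhead in one round.

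Several questions remain open. We minimize an estimate of the deferral loss directly, and we have not shown that a convex surrogate attains the same rates. Our algorithms need monotonicity on each example, and it would be useful to allow small violations. Our lower bounds do not treat learners that revisit examples. Finally, Corollary 4.4 is tight for worst-case classes. For constant rejectors with two queries, Proposition 3.5 and Theorem 4.3 leave a gap between $\epsilon^{-2}\log^2\Lambda$ and $\epsilon^{-2}\log^3\Lambda$.

## A Proofs for Sections 2 and 3

We use the chain rule and data processing for KL divergence, the bound $\mathrm{KL}\le\chi^2$, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

### A.1 Proof of Proposition 2.3

The set $\mathcal J\cup\{1,L+1\}$ has consecutive elements $j'<j''$ with $j''-j'\ge L/(m+1)>1$. Put $u=\lfloor(j''-j')/2\rfloor\ge L/(3(m+1))$. Let $\Delta$ be the tent with slopes $\pm1$, support $[t_{j'},t_{j'+2u}]$ and height $u/L$.

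Take a single feature, and give $T$ the density $1-\Delta'$ or $1+\Delta'$. Since $\Delta(t_j)=0$ for all $j\in\mathcal J$, the observations have the same law in both cases. Let $\mathcal F$ consist of the constants $j'$ and $j'+u$. By (1), the excess risks of any output $j$ in the two cases are $u/L-\Delta(t_j)$ and $\Delta(t_j)$. Their expectations sum to $u/L$, so one is at least $1/(6(m+1))$.

Accuracy $\epsilon$ thus requires $m\ge L-1$ or $m\ge1/(6\epsilon)-1$. ∎

### A.2 Proof of Lemma 3.2

A learner can ignore extra examples, so we may take $n=\lfloor\log N/(384\bar\chi)\rfloor$. The assumption on $\bar\chi$ gives $n\ge Q\log N$. Put $M=Q^2$ and $\beta=8n\bar\chi\le\frac1{48}\log N$.

Let $x$ be uniform on $\mathcal X=[Q]^N$, and let $\mathcal F$ consist of the rejectors $r_\theta(x)=j_{x_\theta}$ for $\theta\in[N]$. In environment $\theta$, the density of $T$ given $x$ is $1+h_{x_\theta}$. By (1), a rejector $r$ then has risk $1-\Gamma_\theta(r)$, where

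$$\Gamma_\theta(r)=\mathbb E_x\,G_{x_\theta}(t_{r(x)}).$$

Conditions (F1) and (F2) give $\Gamma_\theta(r_\theta)\ge\gamma$ and $\Gamma_\theta(r)\le3\gamma$ for all $r$.

The *transcript* records all features, random bits and observed cells. Let $P_\theta$ be its law in environment $\theta$. Let $P_0$ be its law when $T$ is uniform and independent of $x$. Let $\chi_s$ be the function in (F3) for example $s$, which is determined by the past and $x^s$. Define

$$\Sigma_s(\theta)=\sum_{s'\le s}\chi_{s'}(x^{s'}_\theta).$$

Call $\theta$ *examined* if $\Sigma_n(\theta)>\beta$, and *served* if $\Gamma_\theta(\widehat r)>\gamma/2$. Let $E_\theta$ be the event that $\theta$ is examined or served.

**Step 1: few indices are examined.** Fix $S\subseteq[N]$ of size $M$ and $(a_1,\dots,a_n)\in[Q]^n$. The number of pairs $(s,\theta)\in[n]\times S$ with $x^s_\theta=a_s$ is binomial with mean $nQ$. By the Chernoff bound, it exceeds $8nQ$ with probability at most $(e/8)^{8nQ}\le e^{-8nQ}$.

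There are at most $N^MQ^n\le e^{2nQ}$ choices of $S$ and $(a_s)$. So, with probability at least $1-e^{-6nQ}\ge1-1/N$, every $S$ of size $M$ satisfies

$$\sum_{s=1}^n\max_a\#\{\theta\in S:x^s_\theta=a\}\le8nQ .$$

By (F3), $\sum_a\chi_s(a)\le Q\bar\chi$. On this event, whatever the learner does,

$$\sum_{\theta\in S}\Sigma_n(\theta)\le8nQ\cdot Q\bar\chi=M\beta .$$

Hence fewer than $M$ indices are examined.

**Step 2: few indices are served.** Fix any rejector $r$ and any $S$ of size $M$. Let $\nu_x(a)$ be the fraction of $\theta\in S$ with $x_\theta=a$. Then

$$\mathbb E_x\max_a\nu_x(a)\le\frac1Q+\Big(\sum_a\operatorname{Var}\nu_x(a)\Big)^{1/2}\le\frac1Q+\frac1{\sqrt M}=\frac2Q .$$

By (F2),

$$\frac1M\sum_{\theta\in S}\Gamma_\theta(r)=\mathbb E_x\sum_a\nu_x(a)G_a(t_{r(x)})\le\frac2Q\cdot\frac{Q\gamma}4=\frac\gamma2 .$$

So every output serves fewer than $M$ indices. Together with Step 1 and $N\ge Q^6$, this gives

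$$p_0:=\frac1N\sum_\theta P_0(E_\theta)\le\frac{2(M-1)}N+\frac1N\le N^{-1/2}.$$

**Step 3: a stopped change of measure.** Define a transcript law $P'_\theta$ as follows. On example $s$, draw $T$ from $1+h_{x^s_\theta}$ if $\Sigma_s(\theta)\le\beta$, and uniformly otherwise. This is well defined because $\Sigma_s(\theta)$ is determined before $T$ is drawn. By the chain rule,

$$\mathrm{KL}(P'_\theta\|P_0)\le\mathbb E_{P'_\theta}\sum_s\chi_s(x^s_\theta)\mathbf 1\{\Sigma_s(\theta)\le\beta\}\le\beta .$$

The laws $P_\theta$ and $P'_\theta$ agree on transcripts in which $\theta$ is not examined. These include all of $E_\theta^c$, so $P_\theta(E_\theta)=P'_\theta(E_\theta)$.

Let $p=\frac1N\sum_\theta P_\theta(E_\theta)$. Apply data processing to the pair formed by a uniform $\theta$ and the transcript. This gives

$$\beta\ge\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p_0)\big)\ge\tfrac p2\log N-\log2 .$$

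Since $\log N\ge48\log2$, we get $p\le\frac1{24}+\frac1{24}=\frac1{12}$.

Averaged over $\theta$, the learner's expected gain is therefore at most $\gamma/2+3\gamma p\le3\gamma/4$. The gain of $r_\theta$ is at least $\gamma$, so some environment has expected excess risk at least $\gamma/4$. ∎

### A.3 Proof of Lemma 3.3

We have $\delta\le\gamma/2=4\epsilon$ and $\Lambda\ge(3W)^6$. Hence $|h_a|\le2\delta W\le8W/\Lambda\le1/2$, and $W\le L/4$. Each $h_a$ has integral zero, and

$$G_a(t)=\frac\delta\pi\sum_{\omega=1}^W\frac{\cos(2\pi\omega(t-\tau_a))-\cos(2\pi\omega\tau_a)}{\omega}.$$

Because $Q=2W+1$, the $2W$ functions $a\mapsto\cos(2\pi\omega\tau_a)$ and $a\mapsto\sin(2\pi\omega\tau_a)$ are orthogonal on $[Q]$, with mean zero and mean square $1/2$. In particular,

$$\operatorname{avg}_aG_a(t)=0,\qquad G_a(\tau_a)\ge0,\qquad \operatorname{avg}_aG_a(\tau_a)=\frac\delta\pi\sum_{\omega=1}^W\frac1\omega\ge\frac{4\gamma}\pi. \tag{4}$$

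For any measurable $A\subseteq[0,1)$, the same orthogonality and Bessel's inequality give

$$\operatorname{avg}_a\Big(\int_Ah_a\Big)^2=2\delta^2\sum_{\omega=1}^W\Big|\int_Ae^{2\pi\mathrm i\omega t}\,dt\Big|^2\le\delta^2|A|(1-|A|). \tag{5}$$

For (F1), take $j_a=1+\lfloor L\tau_a\rfloor$. Moving from $\tau_a$ to $t_{j_a}$ changes $G_a$ by at most $2\delta W/L\le\gamma/4$. The claim follows from (4), since $4/\pi-1/4>1$.

For (F2), $\log W\ge8$ gives

$$|G_a(t)|\le\frac{2\delta}\pi(1+\log W)\le\frac{9\gamma}\pi<3\gamma .$$

Also, (5) with $A=[0,t)$ gives $\operatorname{avg}_a|G_a(t)|\le\delta/2\le\gamma/4$.

For (F3), divide (5) by $|A|$, sum over cells and take the expectation over $\Pi$. The result is at most $B\delta^2$. ∎

### A.4 Proof of Theorem 3.4

In all three parts $\gamma=8\epsilon$, so an excess risk of $\gamma/4$ exceeds $\epsilon$.

**Part 1.** This is Assouad's argument, and we may reveal $T$ itself. Let $x$ be uniform on $[d]$, where $d=\lfloor\log_2N\rfloor$. Put $j_0=1+\lfloor L/2\rfloor$, and let $\mathcal F$ contain all maps $[d]\to\{1,j_0\}$. Let $\Delta$ be the tent with $\Delta(0)=\Delta(1)=0$ and $\Delta(t_{j_0})=1$. Since $t_{j_0}\in[1/3,1/2]$, we have $|\Delta'|\le3$.

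For $\sigma\in\{\pm1\}^d$, give $T$ the conditional density $1-\sigma_x\gamma\Delta'$. It is at least $1/2$ because $\gamma\le1/6$. At $x$, position $j$ has conditional excess risk $\gamma(1-\Delta(t_j))$ if $\sigma_x=1$, and $\gamma\Delta(t_j)$ otherwise. These are nonnegative and sum to $\gamma$.

Flipping one sign changes the law of an example by KL divergence at most $2(6\gamma)^2/d$. If $n\le d/(144\gamma^2)$, the two laws of the sample are within total variation $1/2$. Averaging over $\sigma$ and $x$, the expected excess risk is at least $\frac\gamma2(1-\frac12)=\gamma/4$.

**Part 2.** If $W<e^8$, then $\Lambda$ is bounded and Part 1 suffices. Otherwise $W\ge\max\{6,\Lambda^{1/6}/6\}$, so $\log W\ge\frac1{12}\log\Lambda$. If $B>\log^2W$, Part 1 again suffices.

In the remaining case, $Q\ge256$ and $Q^6\le\Lambda\le\min\{N,1/\epsilon\}$. Moreover,

$$B\delta^2\le16\gamma^2=1024\epsilon^2\le1024\,Q^{-12}\le\frac1{768Q}.$$

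Lemmas 3.2 and 3.3 give

$$n^*>\frac{\log N}{384B\delta^2}=\frac{\log N\,\log^2W}{384\cdot1024\,B\epsilon^2}.$$

Combining this with Part 1 proves the claim.

**Part 3.** If $\Lambda<2^{16}$, use Part 1. Otherwise take $Q=\lfloor\Lambda/256\rfloor\ge256$ and $u=\lfloor L/(8Q)\rfloor\ge L/(16Q)$. Put $j_a=1+\lceil L/4\rceil+(2a-1)u$. Let $G_a$ be the tent with center $t_{j_a}$, half-width $u/L$ and height $\gamma$, and let $h_a=-G_a'$. Then $|h_a|\le16Q\gamma\le1/2$.

The tents are positive on disjoint subsets of $[1/4,3/4]$, which gives (F1) and (F2). A query at $j\in\{2,\dots,L\}$ has

$$\chi(a)=\frac{G_a(t_j)^2}{t_j(1-t_j)} .$$

This is at most $6\gamma^2$ and is nonzero for at most one $a$. Queries at $1$ and $L+1$ reveal nothing. So (F3) holds with $\bar\chi=6\gamma^2/Q$, also for a randomly chosen query. Since $\gamma\le1/(32Q)$, we have $\bar\chi\le1/(768Q)$. Lemma 3.2 gives $n^*>Q\log N/(2304\gamma^2)$. ∎

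### A.5 Proof of Proposition 3.5

Use the family (2), with one uniformly chosen $a$ shared by all examples. Let $P_a$ be the transcript law, and let $P_0$ be its law for uniform $T$. Every cell $A$ has probability at least $|A|/2$ under $1+h_a$. The chain rule and (F3) therefore give

$$\operatorname{avg}_a\mathrm{KL}(P_0\|P_a)\le2\,\mathbb E_{P_0}\sum_s\operatorname{avg}_a\chi_s(a)\le2nB\delta^2 .$$

If $n\le1/(576B\delta^2)$, then $\operatorname{avg}_a\mathrm{TV}(P_0,P_a)\le1/24$. This threshold is of order $\log^2\Lambda/(B\epsilon^2)$.

**Part 1.** Under $P_0$, the output is independent of $a$, so its average gain is zero by (4). Since $|G_a|\le3\gamma$, its average gain under $P_a$ is at most $6\gamma/24$. By (F1), the average excess risk is at least $3\gamma/4>\epsilon$.

**Part 2.** Take $L\ge1/\epsilon$, so that $\Lambda=1/\epsilon$. Let the value be $1$ or $1/(2-T)$ according to a fair coin. A question about the value can be simulated by tossing the coin and then using a partition of $[0,1)$ with at most $B$ cells. For $t\in[0,1]$, the price $1/(2-t)$ has revenue

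$$\frac{1-\frac12(t-G_a(t))}{2-t}=\frac12+\frac{G_a(t)}{2(2-t)} .$$

Prices outside $[1/2,1]$ do no better than the price $1/2$. The last term is at most $3\gamma/2$ in absolute value and averages to zero over $a$. So the learner's average revenue is at most $1/2+3\gamma/24$. By (4), the choice $t=\tau_a$ earns at least $1/2+\gamma/\pi$ on average. The gap is at least $8\epsilon(1/\pi-1/8)>\epsilon$.

**Full observation.** The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that an empirical distribution function satisfies $\Pr(\|\widehat F_n-F\|_\infty>u)\le2e^{-2nu^2}$. Hence $\mathbb E\|\widehat F_n-F\|_\infty=O(n^{-1/2})$, which controls the revenues of all prices. For deferral, write $\ell_j=\int_0^1\mathbf 1\{\ell_j>u\}\,du$. Each integrand is a threshold function of $j$, so the same bound controls the risks of all positions. Empirical optimization then needs $O(\epsilon^{-2})$ examples. ∎

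## B Proofs for Section 4

### B.1 Proof of Lemma 4.2

Draw $U$ uniformly from $[0,1)$ and define

$$z(i)=\mathbf 1\{g(i)>U\},\qquad Z_k(i)=z(i^{(k)})-z(i^{(k-1)}).$$

Then $z$ is nondecreasing, $Z_k(i)\in\{0,1\}$ and $\mathbb E Z_k(i)=D_k(i)$. For each $i$, at most one $Z_k(i)$ is nonzero. A *depth-$k$ block* is the set of $K/2^k$ indices sharing a value of $i^{(k)}$.

**Part 1.** We first describe an estimator with integer parameters $0\le d\le H$ and $b\ge1$.

In the *search phase*, determine $z$ at the nonzero multiples of $K/2^d$. There are $2^d$ ordered possibilities. A round of $m_i$ queries splits the remaining possibilities into $m_i+1$ consecutive groups of our choice. So any rounds whose product of $(m_i+1)$ is at least $2^d$ suffice.

Let $I$ be the depth-$d$ block starting at the largest of these multiples with $z=0$, or the first block if there is none. The function $z$ is constant on every other depth-$d$ block.

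In the *sampling phase*, query index $0$ if $d\ge1$. If $d<H$, also repeat the following $b$ times independently. Draw $k$ uniformly from $\{d+1,\dots,H\}$, and draw $J$ uniformly from the $2^{k-1-d}$ depth-$(k-1)$ blocks in $I$. Query the first index of each half of $J$. This reveals $Z_k(i)$ for all $i\in J$, so we can compute

$$X(i)=(H-d)\,2^{k-1-d}\,\mathbf 1\{i\in J\}\,Z_k(i).$$

This phase uses at most $2b+1$ queries, none of which depends on the answer to another.

Let $\bar X(i)$ be the average of the $b$ copies, or zero if $d=H$. Return

$$\widehat g(i)=z(i^{(d)})-z(0)+\bar X(i)\ge0 .$$

Given $z$, its mean is $z(i)-z(0)\in\{0,1\}$. Its conditional variance is at most $\frac Hb\sum_{k>d}2^{k-1-d}Z_k(i)$. Averaging over $U$ gives

$$\mathbb E\,\widehat g(i)=g(i)-g(0),\qquad \mathbb E\,\widehat g(i)^2\le1+\frac H{b\,2^{d+1}}\sum_{k>d}2^kD_k(i).$$

So we may take $V=1+H^2/(b\,2^{d+1})$, and $V=1$ if $d=H$.

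It remains to fit a schedule with product $B=\prod_i(m_i+1)$. If it has exactly two queries, then $B\le4$, and $d=0$, $b=1$ suffices.

Otherwise, use for sampling the shortest suffix of rounds containing $m'\ge3$ queries. Set $b=\lfloor(m'-1)/2\rfloor\ge(m'+1)/5$. The rounds of this suffix after its first contain at most two queries, so the suffix has product at most $4(m'+1)\le20b$. Use the earlier rounds, whose product is $B_0\ge1$, to search with $d=\min\{H,\lfloor\log_2B_0\rfloor\}$. If $d<H$, then $B\le20bB_0\le20b\,2^{d+1}$. In all cases $V\le1+20H^2/B$.

**Part 2.** Query a uniform index $i'$ and return $\widehat g(i)=Kg(i)\mathbf 1\{i=i'\}$. Its mean is $g(i)$ and its second moment is at most $K$.

**Part 3.** With probability $1/2$, run Part 1 with $d=0$, $b=1$ and double the result. Otherwise return zero without querying. The mean is unchanged and the second moment doubles.

**Part 4.** Draw $\kappa\in\{0,\dots,H\}$ with

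$$\Pr(\kappa\ge k)=p_k=\tfrac1{17}(3/5)^k,\qquad 1\le k\le H .$$

If $\kappa=0$, make no query. Otherwise, first query the starting index of every block of depth $\lceil\kappa/2\rceil$. This determines $z$ on all but at most one of these blocks. In that block, query the remaining multiples of $K/2^\kappa$.

The two rounds use at most $2^{\lceil\kappa/2\rceil}+2^{\lfloor\kappa/2\rfloor}\le3\cdot2^{\kappa/2}$ queries. The expected number is at most

$$\frac3{17}\sum_{k\ge1}\Big(\frac{3\sqrt2}5\Big)^k<1 .$$

We now know $Z_k(i)$ for all $i$ and all $k\le\kappa$. Return $\widehat g(i)=\sum_{k\le\kappa}Z_k(i)/p_k$, which has mean $g(i)-g(0)$. At most one summand is nonzero, so $\mathbb E\,\widehat g(i)^2=\sum_kD_k(i)/p_k$. Finally, $\sum_k2^{-k}/p_k\le17\sum_{k\ge1}(5/6)^k=85$. ∎

### B.2 Proof of Theorem 4.3

For $\pi\in\mathcal G$, write $\mathcal R(\pi)$ for the risk of $x\mapsto j(\pi(x))$. Let $\pi^*$ minimize it over $\mathcal G$, and put $\mathcal E(\pi)=\mathcal R(\pi)-\mathcal R(\pi^*)$.

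**Step 1: rounding.** Since $w>L/K$, each $\pi_r$ takes values in $\{0,\dots,K-1\}$. It hands off between $0$ and $w-1$ positions earlier than $r$. This does not increase $\ell$, and it adds at most $(w-1)/L$ to the price. If $K>L$, the added price is zero. Otherwise $K>2/\epsilon$, and it is at most $1/K<\epsilon/2$. Hence

$$\mathcal R(\pi^*)\le\min_{r\in\mathcal F}\mathcal R(r)+\epsilon/2. \tag{6}$$

**Step 2: excess risk controls variance.** Fix $\pi\in\mathcal G$ and $1\le k\le H$. Put $u=K/2^{k-1}$ and $\pi'=(\pi-u)_+\in\mathcal G$. Since $(i-u)_+\le i^{(k-1)}\le i^{(k)}\le i$, monotonicity gives

$$D_k(\pi(x))\le g(\pi(x))-g(\pi'(x)).$$

One grid step changes the price by at most $w/L\le1/K+1/L\le3/K$. Therefore

$$\mathbb E\,D_k(\pi(x))\le\mathcal R(\pi)-\mathcal R(\pi')+\frac{3u}K\le\mathcal E(\pi)+6\cdot2^{-k}.$$

As $\sum_{k\ge1}v_k\le KV$, it follows that $\mathbb E\,\widehat g(\pi(x))^2\le V(6+K\mathcal E(\pi))$.

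Let $Y_\pi=\widehat g(\pi(x))+\alpha_{j(\pi(x))}\ge0$, with mean $\mu(\pi)$ and second moment $S(\pi)$. The offset in Definition 4.1 cancels in differences, and $V\ge1$. So

$$\mu(\pi)-\mu(\pi^*)=\mathcal E(\pi),\qquad S(\pi)\le14V+2VK\mathcal E(\pi). \tag{7}$$

**Step 3: empirical minimization.** Let $\widehat\mu(\pi)$ be the average in (3), and put $\lambda=\epsilon/(56V)$. For $y\ge0$ we have $e^{-y}\le1-y+y^2/2$. By independence, the variable

$$\Xi(\pi)=\mu(\pi)-\widehat\mu(\pi)-\tfrac\lambda2S(\pi)$$

satisfies $\mathbb E\,e^{\lambda n\Xi(\pi)}\le1$. Jensen's inequality gives $\mathbb E\max_\pi\Xi(\pi)\le\log|\mathcal G|/(\lambda n)$.

Also $\mathbb E\,\widehat\mu(\widehat\pi)\le\mathbb E\,\widehat\mu(\pi^*)=\mu(\pi^*)$. Combining these facts with (7),

$$(1-\lambda VK)\,\mathbb E\,\mathcal E(\widehat\pi)\le7\lambda V+\frac{\log|\mathcal G|}{\lambda n}\le\frac\epsilon8+\frac\epsilon8 .$$

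Since $K\le4/\epsilon$, we have $\lambda VK\le1/14$, so $\mathbb E\,\mathcal E(\widehat\pi)\le\epsilon/2$. Adding (6) completes the proof. ∎

### B.3 Proof of Corollary 4.4

Since $2\le\Lambda\le N$ and $K\le4\Lambda$, we have $\log|\mathcal G|\le\log(NK)\le4\log N$ and $H\le3\log_2\Lambda$. Theorem 4.3 and Lemma 4.2 then give the upper bounds. Full supervision uses $\widehat g=g$ and $V=1$. A one-round average budget of $m\ge2$ can use the schedule $(m)$.

For the lower bounds, Part 1 of Theorem 3.4 gives the first and last rows, and Part 3 gives the third. Part 2 gives the second row with $B=\prod_i(m_i+1)$ and the fourth with $B=m+1$. ∎
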